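\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\one{\mathbf{1}}
\def\rc{\rho^{\mathrm{center}}}
\def\rs{\rho^{\mathrm{search}}}
\def\rf{\rho^{\mathrm{tune}}}

\title{Pointwise Optimal Collaborative Learning of Discrete Distributions\\ under Arbitrary Heterogeneity, Communication and Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clusters of users with related distributions can learn them together, even if each user sends only a few bits. Existing guarantees for this task are worst-case and require the clusters to agree exactly on most symbols. We determine the optimal total variation error at every instance, with no assumption on the heterogeneity, for every bit budget and every level of local differential privacy. The rate is the sum of three explicit terms: the costs of learning a center, of finding the entries where clusters depart from it, and of estimating those entries. One protocol, SCOUT, attains this rate without any knowledge of the instance. We prove a matching lower bound for fully interactive protocols that are told, up to constant factors, the center and the sizes of the deviations occurring at each symbol and in each cluster. The bounds agree up to a constant factor in the error and a polylogarithmic factor in the sample size. Interaction is essential: already under sparse heterogeneity, non-interactive protocols can require polynomially more users.
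\end{abstract}

\section{Introduction}

A server that wants the word frequencies of many groups of users faces two obstacles. Each user can send only a short, possibly privatized, message. Moreover, the groups differ, so that pooling their messages introduces bias. Huang, Lee, Dobriban and Hassani \cite{HLDH} studied this problem for $T$ clusters of $n$ users, each sending $b$ bits. They assume that every cluster agrees with a central distribution on all but $s$ of $d$ symbols. For large enough clusters, their method SHIFT is minimax optimal up to logarithmic factors. They leave two questions open. Is there a pointwise optimal method, whose rate depends on the actual distributions and their center? And what can be done under local differential privacy?

The first question matters because word frequencies look little like the worst case. They have long tails, and nearly every word varies somewhat between texts. The words that vary strongly, such as names and topical terms, may carry a small share of the probability and recur across many clusters. The parameter $s$ records none of this.

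We answer both questions for the total variation loss, without assuming sparsity. The answer contains a term that has no counterpart in the minimax theory. A cluster can estimate its own deviations cheaply once it knows where they are, but must first find them among the symbols on which it agrees with the center. The cost of this search depends on how the deviations of \emph{all} clusters are spread over the alphabet. Collaboration therefore helps twice: the clusters learn the center together, and they also learn where to look. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\small
\caption{\small Average $\ell_1$ error, with $m=2^b$. The rate $\rho$ is defined in Section~\ref{sec:setup}. In $\cM(s,\mu)$, heterogeneity is $s$-sparse and confined to an unknown set of probability at most $\mu$. The explicit formulas are for $m\le s$ and no privacy constraint, and omit logarithmic factors.}
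\label{tab}
\begin{tabular}{llcc}
\toprule
Method & Instances & Error & Bound\\
\midrule
SHIFT \cite{HLDH} & $s$-sparse & $\frac{s}{\sqrt{mn}}+\frac{d}{\sqrt{mTn}}+\frac dn$ & Upper\\[2pt]
\cite{CKO}, run in each cluster & all, $n\ge\mathrm{poly}(d)$ & $\frac1T\sum_t\sqrt{\frac{\|p^t\|_{1/2}}{n}+\frac{\|p^t\|_{1/3}}{mn}}$ & Upper\\
\midrule
SCOUT (Theorem~\ref{thm:upper}) & all & $\rho_{n/\mathrm{polylog}}$ & Upper\\
Any protocol (Theorem~\ref{thm:lower}) & all, locally & $\rho_{n\cdot\mathrm{polylog}}$ & Lower\\
\midrule
SCOUT (Corollary~\ref{cor:sparse}) & $\cM(s,\mu)$ & $\frac{s\sqrt\mu}{\sqrt{mn}}+\frac{d}{\sqrt{mTn}}$ & Upper\\[2pt]
Non-interactive (Theorem~\ref{thm:nonint}) & $\cM(s,\mu)$, $\mu\ge s/d$ & $\min\{\mu,\frac{s}{\sqrt{mn}}\}$ & Lower\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We give an explicit rate for an arbitrary collection of distributions and an arbitrary center, under joint communication and privacy constraints. A polynomial-time protocol attains it for the best center. Polylogarithmically many users per cluster suffice for the guarantee to apply.
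\item We prove a matching local minimax lower bound at every instance, for fully interactive protocols. The upper bound holds uniformly over the same neighborhoods, so the local sample complexity is determined up to polylogarithmic factors.
\item We show that no non-interactive protocol is pointwise optimal. Under $s$-sparse heterogeneity, such protocols can need about $d/s$ times as many users as ours.
\end{itemize}

\subsection{Related Works}

\paragraph{Learning with heterogeneity.}
The closest work is \cite{HLDH}. We take from it the idea of comparing each cluster with an entry-wise median, and the division of symbols into well-aligned and poorly aligned ones in the analysis. Sparse heterogeneity is studied for regression and bandits in \cite{MOLAR}, and adaptation to unknown task similarity in \cite{DW}. In these works, the estimation step does not choose how the data are measured. Most of the difficulty here lies in learning good encoders.

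\paragraph{Estimating distributions under information constraints.}
For a single distribution, minimax rates are given in \cite{BHO,ACST}. Hashing schemes for sparse distributions appear in \cite{AKLS,CKOs}, and adaptive refinement for general $\ell_p$ losses in \cite{YGH}. Chen, Kairouz and \"Ozg\"ur \cite{CKO} allocate users unevenly to symbols and obtain pointwise upper bounds when $n$ is polynomially large in $d$, with a nearly matching local $\ell_2$ lower bound. Our allocations generalize theirs. A polynomial gain from interaction is known for block-sparse mean estimation \cite{role}. Our information inequality is a variant of those in \cite{BHO,ACST}.

\paragraph{Instance optimality and adaptive sensing.}
We follow \cite{FMST} in comparing with a competitor that knows the instance up to constant factors and has polylogarithmically fewer samples. That work concerns one distribution under central differential privacy. Concentrating measurements on surviving candidates is a theme of adaptive sensing \cite{HCN}, and our lower bound for the search term is in the spirit of \cite{ACD}.

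\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, $x\wedge y=\min\{x,y\}$, $x(A)=\sum_{k\in A}x_k$, and $\|x\|_q=(\sum_k|x_k|^q)^{1/q}$. The vector $x\one_A$ equals $x$ on $A$ and zero elsewhere. A number is \emph{dyadic} if it is an integer power of two. The letter $C$ denotes absolute constants, which may change between occurrences. Throughout,
\[
m=2^b,\qquad L=\lceil 3\log_2(2dnT)\rceil,\qquad \sigma^2=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},
\]
where $b\ge1$ is an integer, $\varepsilon\in(0,\infty]$, and $\sigma=0$ if $\varepsilon=\infty$. The notation $\tilde O$ hides powers of $L$.

\section{Problem Setup}\label{sec:setup}

We describe a distribution on $\{0,1,\dots,d\}$ by its probabilities on $[d]$, that is, by a point of $\cS_d=\{x\in[0,1]^d:\|x\|_1\le1\}$. Symbol $0$ has the remaining probability, which may be zero. An \emph{instance} is any array $P=(p^1,\dots,p^T)\in\cS_d^T$, and a pair $(t,k)\in[T]\times[d]$ is a \emph{cell}. Cluster $t$ has $n$ users, each holding an independent datapoint from $p^t$. The server knows the cluster of each user.

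Users write on a public blackboard. The blackboard and public randomness determine who writes the next bit and when to stop. Each user writes at most $b$ bits in total. For every value of the public randomness, changing one datapoint may change the probability of a transcript by a factor of at most $e^\varepsilon$. A protocol is \emph{non-interactive} if each user sends a single $b$-bit message without seeing the others. From the transcript and the public randomness the server computes estimates, with risk
\[
\cR(P)=\frac1T\sum_{t=1}^T\E\|\hat p^t-p^t\|_1 .
\]
The $\ell_1$ distance on $\cS_d$ lies between the total variation distance and twice that distance.

\paragraph{The pointwise rate.}
An \emph{allocation} is an element of $\cA=\{a\in(0,1]^d:\sum_ka_k\le m\}$. One may think of $a_k$ as the fraction of users who reserve a message for symbol $k$. With $\nu$ users, a probability $x$ that receives the share $a$ can be measured to accuracy about
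\[
\omega_\nu(x,a)=\sqrt{\frac{x/a+\sigma^2}{\nu}} .
\]
For a vector $x\ge0$, put $\Psi_\nu(x;a)=\sum_k x_k\wedge\omega_\nu(x_k,a_k)$ and $\Psi_\nu(x)=\inf_{a\in\cA}\Psi_\nu(x;a)$.

Let $p^\star\in\cS_d$ be any vector, called the \emph{center}, and let $\Delta^t_k=|p^t_k-p^\star_k|$. Define
\begin{align*}
\rc_\nu&=\Psi_{\nu T}(p^\star),\\
\rs_\nu&=\inf_{a\in\cA}\ \frac1T\sum_{t,k}\Delta^t_k\,\one\Big\{\Delta^t_k\le\sqrt{p^\star_k/(\nu a_k)}\Big\},\\
\rf_\nu&=\frac1T\sum_t\ \inf_{a\in\cA}\ \sum_k\Delta^t_k\wedge\omega_\nu(p^\star_k+\Delta^t_k,a_k),
\end{align*}
and let $\rho_\nu(P,p^\star)$ be their sum. It is non-increasing in $\nu$. The first term is the cost of learning the center from all users. The second is the total size of the deviations that stay hidden under the best allocation \emph{common to all clusters}. The third is the cost of estimating the deviations when each cluster has \emph{its own} allocation.

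\section{Algorithm}

Our protocol collects data in one way only. A \emph{source} is either a cluster, with vector $x=p^t$, or a masked pool, with vector $x=\frac1T\sum_tp^t\one_{A_t}$ for sets $A_t$ chosen by the server. To \emph{probe} a set $A\subseteq[d]$ in a source, fresh users hash their datapoints, treating symbols outside $A$ (and, in a pool, outside $A_t$) as symbol $0$. This is repeated while the heaviest symbols are removed from $A$. Appendix~\ref{app:hash} gives the details and proves the following lemma. All guarantees hold on a good event of probability at least $1-1/(nT)$, defined in Appendix~\ref{app:general}.

\begin{lemma}\label{lem:probe}
A probe of size $N\ge1$ uses $\lceil\log_2N\rceil+1$ rounds. Each round takes $\lceil CNL\rceil$ users from the cluster or, for a pool, $\lceil CNL/T\rceil$ users from every cluster. The probe returns closed intervals $I_k\subseteq[0,1]$ containing $x_k$, for $k\in A$. For every $k\in A$ and $\delta>0$, we have $|I_k|\le\delta$ whenever $y=x_k+\delta$ satisfies
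\begin{equation}\label{eq:probe}
y+\frac1m\sum_{l\in A}(x_l\wedge y)+\sigma^2\le N\delta^2 .
\end{equation}
\end{lemma}

\subsection{The SCOUT Method}

The main subroutine is \textsc{Adapt} (Algorithm~\ref{alg:adapt}). Given a tentative center $c$, it flags cells that depart from $c$ and estimates them. It treats each magnitude $u$ of $c_k$ and each magnitude $\delta$ of the deviation separately. A cluster can examine only a limited number $\ell$ of such symbols at resolution $\delta$. Each cluster first examines a random block of symbols. The $\ell$ symbols with the most reported deviations then form a watch list, which every cluster examines. Below, $\kappa\le1/100$ is a small absolute constant fixed in the analysis.

\begin{algorithm}[t]
\caption{\textsc{Adapt}$(c,\nu)$, for given sources, $c\in[0,1]^d$ and $\nu\ge1$}\label{alg:adapt}
Put $K=L^2/\kappa$. All probes have size $N=4K^2\nu/\kappa^2$.

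The \emph{scales} are the dyadic $\delta\in(1/(2\nu),1]$. The \emph{levels} are the dyadic $u\in[u_0,1]$, where $u_0$ is the largest dyadic number at most $1/(d\nu)$. Put $\Gamma_{u_0}=\{k:c_k\le u_0\}$, and $\Gamma_u=\{k:u/2<c_k\le u\}$ for $u>u_0$.

For all pairs $(u,\delta)$ in parallel, put $\ell=\lceil K^2\nu m\delta^2/u\rceil$ and run the steps below. A probed cell is a \emph{hit} if its interval satisfies $|I_k|\le\kappa\delta$ and $\delta/2\le\mathrm{dist}(c_k,I_k)\le2\delta$.
\begin{enumerate}[nosep]
\item \emph{Explore.} Split $\Gamma_u$ into $R=\lceil|\Gamma_u|/\ell\rceil$ blocks of size at most $\ell$. Each source probes an independent, uniformly random block. Let $h_k$ be the number of hits at symbol $k$.
\item \emph{Watch.} Let $W$ consist of the $\ell\wedge|\Gamma_u|$ symbols of $\Gamma_u$ with the largest $h_k$. Every source probes $W$. Flag the hits. A cell flagged by several pairs is assigned to one of them.
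\item \emph{Refine.} Each source probes the set of its flagged symbols assigned to $(u,\delta)$. Estimate each by a point lying in both the new interval and the interval from Step 2.
\end{enumerate}
Return the set $F$ of flagged cells and their estimates.
\end{algorithm}

SCOUT (Algorithm~\ref{alg:scout}) estimates the unflagged cells by pooling, with the flagged cells masked out. It then recomputes the center and repeats. The pooled estimate is itself a call to \textsc{Adapt}, with a single source and center zero.

\begin{algorithm}[t]
\caption{SCOUT: Search COllaboratively, Unite and Tune}\label{alg:scout}
Put $\Lambda=CL^9$ for a large constant $C$, and $\nu=16n/\Lambda$. Start with $\hat p^t=0$ for all $t$. Repeat $L$ times:
\begin{enumerate}[nosep]
\item For each $k$, let $c_k$ be a median of $\hat p^1_k,\dots,\hat p^T_k$.
\item Run \textsc{Adapt}$(c,\nu)$ on the $T$ clusters. For $(t,k)\in F$, set $\hat p^t_k$ to the returned estimate.
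\item Put $U_k=\{t:(t,k)\notin F\}$. Run \textsc{Adapt}$(0,\nu T)$ on the pool $x_k=\frac1T\sum_{t\in U_k}p^t_k$. Let $\hat x$ be its output, extended by zero. For $t\in U_k$, set $\hat p^t_k=1\wedge(T\hat x_k/|U_k|)$.
\end{enumerate}
Output, for each $t$, a point of $\cS_d$ nearest to $\hat p^t$ in $\ell_1$.
\end{algorithm}

\subsection{The Pointwise Guarantee}

\begin{theorem}\label{thm:upper}
Suppose $n\ge\Lambda=CL^9$. For every instance $P$, SCOUT satisfies
\[
\cR(P)\le C\inf_{p^\star\in\cS_d}\rho_{n/\Lambda}(P,p^\star)+\frac{C}{nT}.
\]
It uses $O(L^2)$ rounds, and each user sends at most one $\varepsilon$-private message of $b$ bits.
\end{theorem}

The choice $p^\star=0$ gives the rate $\frac1T\sum_t\Psi_{n/\Lambda}(p^t)$ of separate estimation. For any center, the search and tuning terms are each at most $\frac1T\sum_t\|p^t-p^\star\|_1$, the usual bias bound for pooling. SCOUT thus adapts to both baselines. Section~\ref{sec:examples} shows that it can improve on both by polynomial factors.

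\subsubsection{Highlights of Theoretical Analysis}

The search term presumes the best common allocation, which the server does not know. There are two ways in which the learned watch list could be worse.

First, a symbol may deviate in too few clusters to be noticed during exploration. Such symbols contribute little to the average loss, and we show that their total contribution is at most the center term. Second, useful symbols may be displaced by false alarms, caused for instance by errors in $c$. Our list is about $K$ times longer than the optimal one. If a useful symbol is displaced, then many others were reported at least as often, so the lost mass is an $O(1/K)$ fraction of the mass of the false alarms.

The remaining difficulty is circular. Finding deviations requires a good center, while estimating the center requires masking the deviations. A median of separate estimates does not suffice, since a symbol may be too rare to be seen in any one cluster. We resolve this by proving a contraction: one iteration turns an average error $\cE$ into an error of at most $C\rho+\cE/2$ (Lemma~\ref{lem:contract}).

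\section{Lower Bounds}

A constant estimator is perfect at one instance, so pointwise optimality must refer to a neighborhood. Write $x\sim y$ if $x/32\le y\le32x$. The neighborhood $\cN(P,p^\star)$ consists of the instances $Q=(q^1,\dots,q^T)$ for which some $q^\star\in\cS_d$ satisfies the following, with $\bar\Delta^t_k=|q^t_k-q^\star_k|$.
\begin{enumerate}[label=(N\arabic*)]
\item $q^\star_k\sim p^\star_k$ for every $k$.
\item For each $k$, there is an injection $\pi:\{t:\bar\Delta^t_k>0\}\to[T]$ with $\bar\Delta^t_k\sim\Delta^{\pi(t)}_k$.
\item For each $t$, there is an injection $\pi:\{k:\bar\Delta^t_k>0\}\to[d]$ with $\bar\Delta^t_k\sim\Delta^t_{\pi(k)}$ and $p^\star_k\sim p^\star_{\pi(k)}$.
\end{enumerate}
A protocol designed for $\cN(P,p^\star)$ knows each central probability up to a constant factor. For each symbol, it knows which deviation sizes can occur and in how many clusters. It has the same information for each cluster. It is not told which cluster deviates at which symbol. Symbol $0$ absorbs the normalization, like the heavy symbol in the local bound of \cite{CKO}.

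\begin{theorem}\label{thm:lower}
For all $n,T,d,b,\varepsilon$, every instance $P$, every center $p^\star$, and every fully interactive protocol, which may depend on $P$ and $p^\star$,
\[
\sup_{Q\in\cN(P,p^\star)}\cR(Q)\ \ge\ \frac1C\,\rho_{CL^3n}(P,p^\star)-\frac1{nT}.
\]
\end{theorem}

The neighborhood contains no instance that is substantially harder than $P$.

\begin{proposition}\label{prop:stable}
If $Q\in\cN(P,p^\star)$ with center $q^\star$, then $\rho_{32^3\nu}(Q,q^\star)\le32\,\rho_\nu(P,p^\star)$ for all $\nu>0$.
\end{proposition}

Combining the last three results gives optimality on all neighborhoods simultaneously.

\begin{corollary}\label{cor:opt}
Suppose some protocol with $n$ users per cluster has risk at most $\alpha$ throughout $\cN(P,p^\star)$. Then SCOUT, with $O(nL^{12})$ users per cluster and no knowledge of $P$ or $p^\star$, has risk at most $C(\alpha+1/(nT))$ throughout $\cN(P,p^\star)$.
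\end{corollary}

We next show that interaction cannot be removed. Let $\cM(s,\mu)$ be the class of instances for which there are a center $p^\star$ and a set $S\subseteq[d]$ such that every $p^t-p^\star$ has at most $s$ non-zero entries, all in $S$, and $p^\star(S),p^1(S),\dots,p^T(S)\le\mu$. The class $\cM(s,1)$ contains the model of \cite{HLDH}.

\begin{theorem}\label{thm:nonint}
If $1\le s\le d$ and $s/d\le\mu\le1$, then every non-interactive protocol satisfies
\[
\sup_{P\in\cM(s,\mu)}\cR(P)\ge\frac1{20}\min\Big\{\mu,\frac{s}{\sqrt{mn}}\Big\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. There we also show that the choice of loss matters: the analogue of Corollary~\ref{cor:opt} for the squared $\ell_2$ distance on $\cS_d$ fails for every protocol.

\section{Examples}\label{sec:examples}

In this section, zero entries of an allocation are understood as limits of positive ones.

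\subsection{Sparse Heterogeneity}

\begin{corollary}\label{cor:sparse}
If $n\ge\Lambda$, then uniformly over $\cM(s,\mu)$, SCOUT has risk
\[
\tilde O\left(\sqrt{\frac{\mu s(1+s/m)}{n}}+\sqrt{\frac{d(1+d/m)}{Tn}}+\frac{\sigma s}{\sqrt n}+\frac{\sigma d}{\sqrt{Tn}}\right).
\]
\end{corollary}
\begin{proof}
For a non-zero $x\ge0$, the allocation $a_k=1\wedge(mx_k/\|x\|_1)$ gives $x_k/a_k\le x_k+\|x\|_1/m$. By Cauchy--Schwarz, the sum of $\omega_\nu(x_k,a_k)$ over any $j$ symbols is then at most $\sqrt{\|x\|_1j(1+j/m)/\nu}+j\sigma/\sqrt\nu$. This also holds for $x=0$ and any allocation. Apply it to $p^\star$ with $j=d$ for the center term. For the other two terms, apply it with $j=s$ to $p^\star\one_S$ and $(p^\star+\Delta^t)\one_S$, whose masses are at most $3\mu$.
\end{proof}

For $\mu=1$, $\sigma=0$ and $m\le d$, this is the $\ell_1$ rate of \cite{HLDH}, for the average risk, without the term $d/n$ or the condition $n\ge2^{b+6}\ln n$. Now let $\sigma=0$, $m\le s$, $\mu\ge s/d$ and $T\ge d^2/(\mu s^2)$, and consider a target risk $\alpha<\mu/20$. SCOUT needs $\tilde O(\mu s^2/(m\alpha^2))$ users per cluster. By Theorem~\ref{thm:nonint}, non-interactive protocols need $\Omega(s^2/(m\alpha^2))$. The ratio $1/\mu$ can be as large as $d/s$.

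\subsection{Large Samples}
Let $\sigma=0$ and $\Phi(x)=\sqrt{\|x\|_{1/2}}+\sqrt{\|x\|_{1/3}/m}$. The allocation $a_k=1\wedge(mx_k^{1/3}/\sum_lx_l^{1/3})$ from \cite{CKO} gives $\sum_k\omega_\nu(x_k,a_k)\le\Phi(x)/\sqrt\nu$. The search term vanishes once $\nu(\Delta^t_k)^2>p^\star_k+1/m$ for all non-zero deviations. From then on, with $S_t=\{k:\Delta^t_k>0\}$,
\[
\rho_\nu(P,p^\star)\le\frac{\Phi(p^\star)}{\sqrt{\nu T}}+\frac1T\sum_t\frac{\Phi\big((p^\star+\Delta^t)\one_{S_t}\big)}{\sqrt\nu}.
\]
Thus $d$ and $s$ are replaced by quasi-norms of the center and of the deviating entries.

\subsection{When the Search Term Dominates}
Let $\sigma=0$, $p^\star_k=1/(2d)$ and $m\le s\le r\le d$. Suppose each cluster has $s$ deviations of size $\delta\le1/(2d)$, within a common set of $r$ symbols that are used equally often. A symbol escapes the search term only if $a_k>1/(2d\nu\delta^2)$. With $\nu_*=r/(2dm\delta^2)$, it follows that $\rs_\nu\ge s\delta/2$ for $\nu\le\nu_*/2$, while $\rs_\nu=0$ for $\nu>\nu_*$. Also $\rf_\nu\le s\sqrt{s/(dm\nu)}$, which is $O(s\delta\sqrt{s/r})$ near $\nu_*$.

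For large $T$, the rate therefore drops by a factor of order $\sqrt{r/s}$ when $\nu$ changes by a constant factor. So the search term cannot be absorbed into the other two. This jump is also why our logarithmic factors multiply the sample size instead of the error.

\section{Conclusion and Future Directions}
We have characterized the pointwise difficulty of collaborative distribution learning in total variation, and given one protocol that attains it at all instances. The guarantee concerns the average over clusters, and its logarithmic factors are too large for direct practical use. Reducing them is open. So are the smallest number of rounds needed for pointwise optimality, and the right benchmark for the $\ell_2$ loss.

\appendix

\section{General Lemmas}\label{app:general}

\begin{lemma}\label{lem:chernoff}
If $Z$ is a sum of independent Bernoulli variables, then $\PP(|\sqrt Z-\sqrt{\E Z}|>\sqrt z)\le2e^{-z}$ for all $z>0$.
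\end{lemma}
This is the relative entropy form of the Chernoff bound \cite[Theorem 1]{Hoe}, combined with $\KL(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge(\sqrt x-\sqrt y)^2$.

The analysis of SCOUT uses $O(L^4dT)$ such sums, each conditionally on the past. The \emph{good event} is that all of them satisfy $|\sqrt Z-\sqrt{\E Z}|\le\sqrt{C_0L}$. For a large constant $C_0$, its probability is at least $1-1/(nT)$. On this event,
\begin{equation}\label{eq:mult}
Z\le2\E Z+2C_0L\quad\text{and}\quad\E Z\le2Z+2C_0L .
\end{equation}
Appendices~\ref{app:hash}--\ref{app:scout} work on the good event. Outside it, any undefined step of the protocol is completed arbitrarily.

\begin{lemma}[Two-point bound]\label{lem:two}
For laws $\PP_0,\PP_1$, numbers $q_0,q_1$ and any estimator $\hat q$,
\[
\tfrac12\E_0|\hat q-q_0|+\tfrac12\E_1|\hat q-q_1|\ge\tfrac12|q_0-q_1|\,(1-\TV(\PP_0,\PP_1)).
\]
\end{lemma}
This follows by integrating the triangle inequality against the minimum of the two laws. We use it with Pinsker's and Jensen's inequalities: if the average of $\KL$ over some pairs of laws is at most $z$, then the average of $\TV$ is at most $\sqrt{z/2}$.

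\section{Properties of Masked Hashing}\label{app:hash}

The encoder combines random hashing \cite{AKLS,CKOs} with randomized response \cite{KBR}.

\begin{lemma}\label{lem:hash}
For a source $x$, a set $A$ and $N\ge1$, one round with the number of users stated in Lemma~\ref{lem:probe} yields closed intervals $I_k\ni x_k$, $k\in A$, with
\[
|I_k|\le\frac13\left(\sqrt{\frac{x_k+x(A)/m+\sigma^2}{N}}+\frac1N\right).
\]
\end{lemma}
\begin{proof}
Put $m'=m\wedge(\lfloor e^\varepsilon\rfloor+1)\ge2$, $\lambda=1/(e^\varepsilon+m'-1)$, $\theta=1-m'\lambda$ and $\beta=1/(2(m'-1))$. Each user has an independent public function $h$ on $[d]$ with independent values. Each value is $0$ with probability $1/2$, and is otherwise uniform on $[m'-1]$. The user computes $h(X)$ if the datapoint $X$ is unmasked, and $0$ otherwise. With probability $\theta$ the message $Y$ is this value, and otherwise $Y$ is uniform on $\{0,\dots,m'-1\}$. The message has $b$ bits. It is $\varepsilon$-private because $(\theta+\lambda)/\lambda=e^\varepsilon$.

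Let $\zeta_k$ and $\zeta$ be the probabilities of $\{Y=h(k)\ne0\}$ and $\{Y\ne0\}$, averaged over the participating users. For $k\in A$,
\[
\zeta_k=\frac\theta2\big((1-\beta)x_k+\beta x(A)\big)+\frac\lambda2,\qquad
\zeta=\frac\theta2x(A)+\lambda(m'-1).
\]
Hence $x_k=2(\zeta_k-\beta\zeta)/(\theta(1-\beta))$, and in particular $\beta\zeta\le\zeta_k$.

With $M$ users, the square root of each empirical frequency is within $\gamma=\sqrt{C_0L/M}$ of the square root of its mean. This gives an interval for $\zeta$ of length at most $8\gamma\sqrt\zeta+4\gamma^2$, and likewise for $\zeta_k$. The resulting interval for $x_k$ has length at most $C(\gamma\sqrt{\zeta_k}+\gamma^2)/\theta$.

Since $m'\le e^\varepsilon+1$, we have $1/\theta\le2+2/(e^\varepsilon-1)\le2+2(\sigma\wedge\sigma^2)$ and $\lambda/\theta^2\le4\sigma^2$. Also $\beta\le1/m'\le1/m+\sigma^2$. Therefore $\zeta_k/\theta^2\le x_k+x(A)/m+C\sigma^2$ and $\gamma^2/\theta\le2\gamma^2(1+\sigma)$. Taking $M\ge CNL$ with $C$ large gives the claim.
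\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $y_i=2^{-i}$, $J=\lceil\log_2N\rceil$ and $A_0=A$. In round $i=0,\dots,J$, apply Lemma~\ref{lem:hash} to $A_i$. Let $A_{i+1}$ consist of the symbols in $A_i$ whose interval has left endpoint at most $y_{i+1}$. For each symbol, return the intersection of its intervals with $[0,1]$.

Write $V(z)=\sum_{l\in A}x_l\wedge z$, and note that $V(z)/z$ is non-increasing. Assume \eqref{eq:probe}, which implies $y\ge\delta\ge1/N$. Let $j\le J$ be the largest index with $y_j\ge y$, or $j=0$ if $y>1$. Then $x_k\le y_j\le2y$, so $k\in A_j$.

We claim that for $i\le j$, all $l\in A_i$ have $x_l\le2y_i$. This is clear for $i=0$. If it holds for some $i<j$, then $x(A_i)\le V(4y_{i+1})\le4V(y_{i+1})$. Since $y_{i+1}\ge y$,
\[
y_{i+1}+V(y_{i+1})/m+\sigma^2\le(y_{i+1}/y)N\delta^2\le Ny_{i+1}^2 .
\]
All intervals in round $i$ thus have length at most $(2y_{i+1}+1/N)/3\le y_{i+1}$, which proves the claim for $i+1$.

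Finally, $x(A_j)\le V(4y)\le4V(y)$. The interval for $k$ in round $j$ therefore has length at most $(2\delta+1/N)/3\le\delta$.
\end{proof}

\section{Analysis of the Search}\label{app:adapt}

Consider a call \textsc{Adapt}$(c,\nu)$ made by SCOUT, with sources $x^1,\dots,x^T$. In this appendix only, $T$ denotes the number of sources, so $T=1$ for the pool; the value of $L$ is unchanged. There are $O(L^2)$ pairs $(u,\delta)$. Put $D^t_k=|x^t_k-c_k|$.

\begin{proposition}\label{prop:adapt}
Before the call, fix $w\in[0,1]^d$ and allocations $\alpha,\alpha^1,\dots,\alpha^T$, and put $\tau^t_k=\omega_\nu(c_k+D^t_k,\alpha^t_k)$. Fix also a set $G$ of cells, each satisfying
\begin{equation}\label{eq:feasible}
D^t_k>\tau^t_k\qquad\text{and}\qquad D^t_k>\sqrt{w_k/(\nu\alpha_k)} .
\end{equation}
Let $G_t=\{k:(t,k)\in G\}$, $H_t=\sum_{k\in G_t}\tau^t_k+\sum_{k\notin G_t}D^t_k$ and $H=\frac1T\sum_tH_t$. Then
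\[
\frac1T\sum_{(t,k)\in G\setminus F}D^t_k+\frac1T\sum_{(t,k)\in F}|\hat x^t_k-x^t_k|\le C\kappa\big(H+\|c-w\|_1+\Psi_{\nu T}(c)\big),
\]
where $C$ does not depend on $\kappa$.
\end{proposition}

\begin{proof}
By the \emph{mass} of a set of cells we mean the sum of $D^t_k/T$ over the set.

On $G$ we have $(\tau^t_k)^2\ge D^t_k/(\nu\alpha^t_k)$ and $D^t_k>\tau^t_k$, so
\begin{equation}\label{eq:recip}
1/D^t_k<1/\tau^t_k\le\nu\alpha^t_k .
\end{equation}
In particular $D^t_k>1/\nu$. Each cell of $G$ therefore satisfies $k\in\Gamma_u$ and $\delta\le D^t_k<2\delta$ for exactly one pair $(u,\delta)$. Call it a \emph{target} of that pair.

For Steps 1 and 2, fix a pair with at least one target. Write $\Gamma=\Gamma_u$ and $B=\nu m\delta^2$. Summing \eqref{eq:recip} gives $\sum_{k\in G_t}1/D^t_k\le\sum_{k\in G_t}1/\tau^t_k\le\nu m$. Hence, using Cauchy--Schwarz for the second bound,
\begin{equation}\label{eq:row}
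\sum_{k\in G_t:\,D^t_k<2\delta}D^t_k\le4B,\qquad\delta|G_t|\le\delta\sqrt{H_t\,\nu m}\le H_t+B .
\end{equation}
At a target, \eqref{eq:feasible} gives $c_k+\delta+\sigma^2\le4\nu\delta^2$. Either $u<2c_k$, or $u=u_0\le1/\nu\le4\nu\delta^2$. In both cases,
\begin{equation}\label{eq:cap}
u+\delta+\sigma^2\le8\nu\delta^2,\qquad u\ell\le K^2B+u\le2K^2B .
\end{equation}

\emph{Step 1: probed targets are hits.}
Call source $t$ \emph{calm} if $H_t\le KB$. Suppose a calm source probes $A\subseteq\Gamma$ with $|A|\le\ell$, and $(t,k)$ is a target with $k\in A$. Then $y=x^t_k+\kappa\delta\le u+3\delta$. For $l\in A$ we have $x^t_l\wedge y\le u+3(D^t_l\wedge\delta)$. By \eqref{eq:row} and \eqref{eq:cap},
\[
\sum_{l\in A}x^t_l\wedge y\le u\ell+3(H_t+\delta|G_t|)\le2K^2B+3(2K+1)B\le3K^2B .
\]
The left side of \eqref{eq:probe} is thus at most $(24+3K^2)\nu\delta^2\le N(\kappa\delta)^2$. So $|I_k|\le\kappa\delta$, and the cell is a hit. Conversely, every hit, in any source, satisfies
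\begin{equation}\label{eq:hit}
\delta/2\le D^t_k\le3\delta .
\end{equation}

\emph{Step 2: the missed targets.}
We show that the unflagged targets of the pair have mass at most
\begin{equation}\label{eq:missed}
\frac CK\big(H+\|c-w\|_1+\Psi_{\nu T}(c)\big).
\end{equation}
By \eqref{eq:row}, all targets together have mass at most $4B$. We may therefore assume $\|c-w\|_1\le KB$. Likewise, the targets in sources that are not calm have mass at most $4H/K$. If $|\Gamma|\le\ell$, Step 1 shows that all other targets are flagged.

So assume $|\Gamma|>\ell$. Then $u>u_0$, because $\ell\ge d$ at level $u_0$. Also $R\le2|\Gamma|/\ell$ and
\begin{equation}\label{eq:big}
K^2\nu m\delta^2=K^2B\le u|\Gamma| .
\end{equation}
Let $S$ be the set of $k\in\Gamma$ for which some $(t,k)\in G$ has $D^t_k\le3\delta$. By \eqref{eq:feasible}, $w_k\le9\nu\delta^2\alpha_k$ on $S$. Hence $u|S|/2\le c(S)\le9B+\|c-w\|_1\le2KB$, so $|S|\le4\ell/K\le\ell/2$.

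At symbol $k$, let $g_k$ count the targets in calm sources, and let $f_k$ count the cells satisfying \eqref{eq:hit}. These sets of cells are fixed before the call. Each source explores $k$ independently with probability $1/R$. By Step 1, $h_k$ is at least the number of explored cells in the first set, and at most the number in the second. So \eqref{eq:mult} gives
\[
g_k\le2Rh_k+CLR,\qquad Rh_k\le2f_k+CLR .
\]
For $l\in W\setminus S$, all cells counted by $f_l$ lie outside $G$. Thus $\sum_{l\in W\setminus S}f_l\,\delta/2\le TH$. As $|W\setminus S|\ge\ell/2$, some $l\in W$ has $f_l\le4TH/(\ell\delta)$. Every $k\in\Gamma\setminus W$ has $h_k\le h_l$, and consequently $g_k\le4f_l+CLR$.

The unflagged targets in calm sources lie at symbols of $S\setminus W$. Their mass is at most
\[
\frac{2\delta}{T}|S|(4f_l+CLR)\le\frac{CH}{K}+\frac{CL\delta|\Gamma|}{KT}\le\frac{CH}K+\frac CK|\Gamma|\sqrt{\frac{u|\Gamma|}{\nu mT}},
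\]
where we used \eqref{eq:big} and $L\le K$. Their mass is also at most $4B\le4u|\Gamma|/K^2$. On the other hand, any allocation gives a share of at most $2m/|\Gamma|$ to at least half of $\Gamma$, so
\[
\Psi_{\nu T}(c)\ge\frac{|\Gamma|}{4}\min\Big\{u,\sqrt{\frac{u|\Gamma|}{\nu mT}}\Big\}.
\]
This proves \eqref{eq:missed}. Summing over the $O(L^2)=O(\kappa K)$ pairs bounds the first sum in the proposition.

\emph{Step 3: the flagged cells.}
Fix any pair $(u,\delta)$ and any source $t$. Let $A$ be the set it probes in the refinement step, with $s=|A|\ge1$. By \eqref{eq:hit}, $x^t_k\le u+3\delta$ on $A$. Put
\[
\gamma^2=\big((u+4\delta)(1+s/m)+\sigma^2\big)/N .
\]
Each estimate on $A$ has error at most $\kappa\delta$, because the cell was a hit. If $\gamma\le\delta$, Lemma~\ref{lem:probe} shows that the error is also at most $\gamma$. The total error on $A$ is therefore at most $s(\kappa\delta\wedge\gamma)$.

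If $|A\setminus G_t|\ge s/2$, then \eqref{eq:hit} gives $s\kappa\delta\le4\kappa\sum_{k\in A\setminus G_t}D^t_k$.

Otherwise, at least $s/4$ symbols of $A\cap G_t$ have $\alpha^t_k\le4m/s$, and hence $1/\alpha^t_k\ge(1+s/m)/5$. They also satisfy $c_k+D^t_k\ge(u+4\delta)/12$, since $D^t_k\ge\delta/2$ and either $c_k>u/2$ or $u=u_0<2\delta$. For these symbols, $(\tau^t_k)^2\ge N\gamma^2/(60\nu)\ge\gamma^2/\kappa^2$. Thus $s\gamma\le4\kappa\sum_{k\in A\cap G_t}\tau^t_k$.

The sets $A$ of one source are disjoint, so its total error on flagged cells is at most $4\kappa H_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:scout}

Put $n_0=n/\Lambda$, so that $\nu=16n_0$. Fix a center $p^\star$. Fix allocations $a^\star$ for the center term, $a$ for the search term, and $a^1,\dots,a^T$ for the tuning term. Let $\bar\rho$ be the value they give in the definition of $\rho_{n_0}(P,p^\star)$.

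\begin{lemma}\label{lem:contract}
Let $\kappa$ be a small enough absolute constant. If an iteration starts from estimates $\tilde p^t\in[0,1]^d$ with $\cE=\frac1T\sum_t\|\tilde p^t-p^t\|_1$, then it ends with average error at most $C\bar\rho+\cE/2$.
\end{lemma}

\begin{proof}
Call a cell \emph{resolved} if
\[
\Delta^t_k>\sqrt{p^\star_k/(n_0a_k)}\quad\text{and}\quad\Delta^t_k>\omega_{n_0}(p^\star_k+\Delta^t_k,a^t_k).
\]
Let $r^t_k=\omega_{n_0}(p^\star_k+\Delta^t_k,a^t_k)$ for resolved cells, and $r^t_k=\Delta^t_k$ for the others. Put $r_k=\frac1T\sum_tr^t_k$ and $e_k=\frac1T\sum_t|\tilde p^t_k-p^t_k|$. Then $\sum_kr_k\le\bar\rho$ and $\sum_ke_k=\cE$.

Let $\eta\le1/4$ be a constant chosen below. Constants $C_\eta$ may depend on $\eta$, while constants $C$ depend on neither $\eta$ nor $\kappa$ until these are fixed. A symbol is \emph{aligned} if fewer than $\eta T$ of its cells are resolved, and \emph{crowded} otherwise. We apply Proposition~\ref{prop:adapt} to Step 2 of SCOUT, with
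\[
\bar a=\frac1T\sum_ta^t,\qquad\alpha=\frac{a+\bar a}2,\qquad\alpha^t=\frac{a^t+\bar a}2,\qquad
w_k=\begin{cases}p^\star_k&k\text{ aligned},\\c_k&k\text{ crowded}.\end{cases}
\]
We now define $G$ symbol by symbol, and bound $H$ and $M_0=\frac1T\sum_{(t,k)\notin G}|p^t_k-w_k|$.

\emph{Aligned symbols.}
Put $z_k=|c_k-p^\star_k|$. Since $c_k$ is a median, at least $T/2$ clusters have $|\tilde p^t_k-p^\star_k|\ge z_k$. At least $T/4$ of these cells are unresolved, and so satisfy $z_k\le|\tilde p^t_k-p^t_k|+r^t_k$. Hence
\begin{equation}\label{eq:z}
z_k\le4(e_k+r_k).
\end{equation}
Include in $G$ the resolved cells with $\Delta^t_k\ge2z_k$. For them, $D^t_k\ge\Delta^t_k/2$ and $c_k+D^t_k\le2(p^\star_k+\Delta^t_k)$. It follows that $\tau^t_k\le r^t_k/2<D^t_k$ and $\sqrt{w_k/(\nu\alpha_k)}<\Delta^t_k/2\le D^t_k$. So \eqref{eq:feasible} holds.

Fewer than $\eta T$ resolved cells are left out of $G$. The symbol therefore contributes at most $r_k+2\eta z_k$ to $M_0$, and at most $r_k+2z_k$ to $H$.

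\emph{Crowded symbols.}
Include in $G$ all cells satisfying \eqref{eq:feasible}. Write $\phi(x)=\omega_{n_0}(x,\bar a_k)$ and $v=1/(n_0\bar a_k)$, so that $\phi(x+y)\le\phi(x)+\sqrt{vy}$ for $x,y\ge0$. Call $t$ \emph{typical} if $a^t_k\le2\bar a_k/\eta$. At most $\eta T/2$ clusters are not typical.

A resolved cell in a typical cluster satisfies
\begin{equation}\label{eq:typ}
\phi(p^\star_k+\Delta^t_k)\le\sqrt{2/\eta}\;r^t_k .
\end{equation}
The left side is at least $\sqrt{v\Delta^t_k}\ge\sqrt{vr^t_k}$, so also $v\le2r^t_k/\eta$. There are at least $\eta T/2$ such cells, and one of them has $r^t_k\le2r_k/\eta$. Therefore
\begin{equation}\label{eq:v}
v+\phi(p^\star_k)\le C_\eta r_k .
\end{equation}
For an unresolved cell, this gives
\begin{equation}\label{eq:unres}
\phi(p^t_k)\le\phi(p^\star_k)+\sqrt{vr^t_k}\le C_\eta r_k+r^t_k .
\end{equation}
By \eqref{eq:typ} and \eqref{eq:unres}, every typical cluster has $\phi(p^t_k)\le C_\eta(r_k+r^t_k)$. At least $T/4$ typical clusters have $\tilde p^t_k\ge c_k$, and for them $\phi(c_k)\le\phi(p^t_k)+\sqrt{v|\tilde p^t_k-p^t_k|}$. Averaging over these clusters and using \eqref{eq:v},
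\begin{equation}\label{eq:phic}
\phi(c_k)\le C_\eta r_k+2\sqrt{ve_k}\le C_\eta r_k+\eta e_k .
\end{equation}

Next, $c_k+D^t_k\le2c_k+p^t_k$. Thus every cell of this symbol satisfies
\[
\tau^t_k\le\phi(c_k)+\min\{\phi(p^t_k),\,\omega_{n_0}(p^t_k,a^t_k)\}\le\phi(c_k)+C_\eta r_k+r^t_k ,
\]
by \eqref{eq:unres} if it is unresolved and by the definition of $r^t_k$ otherwise. A cell outside $G$ has $|p^t_k-w_k|=D^t_k\le\tau^t_k+\phi(c_k)$. By \eqref{eq:phic}, the symbol contributes at most $C_\eta r_k+2\eta e_k$ to each of $M_0$ and $H$.

\emph{Applying the search bound.}
Let $\alpha^\star=(a^\star+\bar a)/2$. In $\Psi_{\nu T}(w;\alpha^\star)$, the aligned symbols contribute at most $\Psi_{n_0T}(p^\star;a^\star)\le\bar\rho$ in total. Each crowded symbol contributes at most $\phi(c_k)$. Together with the bounds above, this gives
\begin{equation}\label{eq:sum}
M_0+\Psi_{\nu T}(w;\alpha^\star)\le C_\eta\bar\rho+C\eta\cE,\qquad H+\|c-w\|_1\le C_\eta\bar\rho+C\cE .
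\end{equation}
The function $x\mapsto x\wedge\omega_{\nu T}(x,\alpha^\star_k)$ is non-decreasing, concave, non-negative and at most $x$, so it is $1$-Lipschitz. Hence $\Psi_{\nu T}(c)\le\Psi_{\nu T}(w;\alpha^\star)+\|c-w\|_1$. Denoting the left side of Proposition~\ref{prop:adapt} by $X$, we obtain
\begin{equation}\label{eq:X}
X\le C_\eta\bar\rho+C\kappa\cE .
\end{equation}

\emph{Pooling.}
Put $M_k=\frac1T\sum_{t\in U_k}|p^t_k-w_k|$ for $k\in[d]$, and $M=\sum_{k\in[d]}M_k$. On $G$ we have $|p^t_k-w_k|\le2D^t_k$, so $M\le M_0+2X$. The pool satisfies $x_k\le w_k+M_k$.

Apply Proposition~\ref{prop:adapt} to the second call, with one source, zero center and weights, both allocations equal to $\alpha^\star$, and the set $\{k:x_k>\omega_{\nu T}(x_k,\alpha^\star_k)\}$. The quantity $H$ there equals $\Psi_{\nu T}(x;\alpha^\star)$, and it also bounds the mass of $x$ outside this set. For small $\kappa$, therefore,
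\[
\|\hat x-x\|_1\le(1+C\kappa)\Psi_{\nu T}(x;\alpha^\star)\le2\Psi_{\nu T}(w;\alpha^\star)+2M .
\]
If $U_k\neq\emptyset$, then $Tx_k/|U_k|$ is the mean of $p^t_k$ over $t\in U_k$. This mean is within $TM_k/|U_k|$ of $w_k$. Hence $\frac1T\sum_{t\in U_k}|\hat p^t_k-p^t_k|\le|\hat x_k-x_k|+2M_k$.

Adding the flagged cells, the new average error is at most
\[
X+4M+2\Psi_{\nu T}(w;\alpha^\star)\le C_\eta\bar\rho+C(\eta+\kappa)\cE,
\]
by \eqref{eq:sum} and \eqref{eq:X}. Choose $\eta$ and $\kappa$ so that $C(\eta+\kappa)\le1/2$.
\end{proof}

The initial error is at most $1$. After $L$ iterations, the error on the good event is at most $2C\bar\rho+2^{-L}$. The final projection at most doubles it, and bounds the loss by $2$ outside the good event. Taking expectations, and then the infimum over allocations and centers, proves the risk bound.

It remains to count resources. In each call, a source is probed $O(L^2)$ times, in three parallel batches, and each probe has $O(L)$ rounds. A round of one probe uses $O(L^5\nu)$ users from a cluster. This also holds for the pool, where $N=O(L^4\nu T)$. Over $L$ iterations we use $O(L^2)$ rounds and $O(L^9\nu)$ users per cluster. The latter is at most $n$ when the constant in $\Lambda$ is large. \qed

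\section{Lower Bounds}\label{app:lower}

Let $\PP_Q$ denote the joint law of the transcript and the public randomness under the instance $Q$.

\begin{lemma}\label{lem:info}
Fix a protocol, an instance $Q$, sets $\cT\subseteq[T]$ and $\emptyset\ne\Gamma\subseteq[d]$, and $u,\gamma>0$. For $k\in\Gamma$, let $Q^{(k)}$ be obtained by changing $q^t_k$ by $\pm\gamma$ for all $t\in\cT$. Suppose that each changed entry was at least $u$ and keeps at least half its value. Suppose also that symbol $0$ has probability at least $1/2$ in all these instances. Then
\[
\frac1{|\Gamma|}\sum_{k\in\Gamma}\KL(\PP_Q\|\PP_{Q^{(k)}})\le\frac{10\,n|\cT|\gamma^2}{u(1+|\Gamma|/m)+\sigma^2}.
\]
\end{lemma}
\begin{proof}
Condition on the public randomness. The probability of a transcript is a product of one factor per user, and each factor depends only on the transcript and that user's distribution. Hence $\KL(\PP_Q\|\PP_{Q^{(k)}})$ is the sum, over the $n|\cT|$ affected users, of the divergence obtained by changing only that user's distribution. Fix such a user, with distributions $q$ and $q^{(k)}$ on $\{0,\dots,d\}$. Then $q^{(k)}\ge q/2$. For any channel $W$,
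\begin{equation}\label{eq:chi}
\KL(Wq\|Wq^{(k)})\le\gamma^2\sum_y\frac{(W(y|k)-W(y|0))^2}{Wq^{(k)}(y)}\le2\gamma^2\sum_y\frac{W(y|k)^2+W(y|0)^2}{Wq(y)} .
\end{equation}

First reveal the data and private randomness of all other users, which can only increase the divergence. The transcript is then determined by the bits of our user. The possible bit strings are prefix-free and have length at most $b$, so the channel $W$ has at most $m$ outputs. We have $\sum_yW(y|l)^2/Wq(y)\le1/q_l$ for $l\in\Gamma\cup\{0\}$. Also
\begin{equation}\label{eq:trace}
\sum_{k\in\Gamma}\sum_y\frac{W(y|k)^2}{Wq(y)}\le\frac1u\sum_y\frac{\sum_{k\in\Gamma}q_kW(y|k)}{Wq(y)}\le\frac mu .
\end{equation}
Since $u|\Gamma|\le1/2$, the average of \eqref{eq:chi} over $\Gamma$ is at most
\[
2\gamma^2\Big(\frac{1\wedge(m/|\Gamma|)}u+2\Big)\le\frac{8\gamma^2}{u(1+|\Gamma|/m)} .
\]

If $\varepsilon<\infty$, instead let $W$ be the channel from our user's datapoint to the transcript, with the other users averaged out. Privacy gives $|W(y|k)-W(y|0)|\le(e^\varepsilon-1)Wq^{(k)}(y)$ and $\sum_y|W(y|k)-W(y|0)|\le2(1-e^{-\varepsilon})$. The middle expression in \eqref{eq:chi} is then at most $2\gamma^2/\sigma^2$. Combine the two bounds using $\min\{8/x,2/y\}\le10/(x+y)$.
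\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\cR^*$ be the supremum in the theorem and $\nu=CL^3n$. It suffices to bound each of the three terms of $\rho_\nu$ by $C\cR^*+1/(nT)$. Put $\xi=2^{-L}$, so that $d\xi+d\sqrt{2d\xi}\le1/(nT)$.

We will use the following allocation. Given at most $J=O(L^3)$ non-empty sets $\Gamma\subseteq[d]$, let $a_k=\frac1{2d}+\frac1{2J}\sum_{\Gamma\ni k}(1\wedge m/|\Gamma|)$. Then $a\in\cA$, and
\begin{equation}\label{eq:alloc}
1/a_k\le2d\ \text{ for all }k,\qquad1/a_k\le2J(1+|\Gamma|/m)\ \text{ for }k\in\Gamma .
\end{equation}

\paragraph{The tuning term.}
In each cluster $t$, group the symbols with $\Delta^t_k\ge\xi$ according to the dyadic numbers $y,\delta$ with $y\le p^\star_k+\Delta^t_k<2y$ and $\delta\le\Delta^t_k<2\delta$. For $k$ in a group $\Gamma$, put
\[
\gamma^t_k=\frac1{32}\min\Big\{\delta,\sqrt{\frac{y(1+|\Gamma|/m)+\sigma^2}{n}}\Big\},\qquad q^t_k=\frac{p^\star_k}4+\frac\delta{16}+z^t_k\gamma^t_k,
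\]
where the $z^t_k\in\{0,1\}$ are independent fair bits. For all other cells put $q^t_k=p^\star_k/4$. Since $\sum_k\Delta^t_k\le2$, we have $\|q^t\|_1\le1/2$. The instance lies in $\cN(P,p^\star)$, with $q^\star=p^\star/4$ and identity injections.

Apply Lemma~\ref{lem:info} with $\cT=\{t\}$ and $u=y/32$. For every $z$, the divergence caused by flipping one bit, averaged over a group, is at most $320/32^2<1/2$. Lemma~\ref{lem:two} gives $\cR^*\ge\frac1{4T}\sum_{t,k}\gamma^t_k$.

Under the allocation \eqref{eq:alloc} for the groups of cluster $t$, each grouped cell has $\Delta^t_k\wedge\omega_\nu(p^\star_k+\Delta^t_k,a_k)\le64\gamma^t_k$. Hence $\rf_\nu\le C\cR^*+d\xi$.

\paragraph{The center term.}
Group the symbols with $p^\star_k\ge\xi$ according to the dyadic $\delta$ with $\delta\le p^\star_k<2\delta$. For $k$ in a group $\Gamma$, put
\[
\gamma_k=\frac1{32}\min\Big\{\delta,\sqrt{\frac{\delta(1+|\Gamma|/m)+\sigma^2}{nT}}\Big\},\qquad q^\star_k=\frac\delta{16}+z_k\gamma_k ,
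\]
with independent fair bits $z_k$. Put $q^\star_k=p^\star_k/4$ for the other symbols, and $q^t=q^\star$ for all $t$. This instance lies in $\cN(P,p^\star)$. Lemma~\ref{lem:info}, with $\cT=[T]$ and $u=\delta/16$, and Lemma~\ref{lem:two} give $\cR^*\ge\frac14\sum_k\gamma_k$. By \eqref{eq:alloc}, $\rc_\nu\le C\cR^*+d\xi$.

\paragraph{The search term.}
A \emph{type} is a dyadic triple $\theta=(u,\delta,g)$ with $u,\delta\in[\xi,1]$ and $g\in[1,T]$. Let $\Gamma_\theta$ be the set of symbols $k$ with $u\le p^\star_k<2u$ for which the number of clusters with $\delta\le\Delta^t_k<2\delta$ lies in $[g,2g)$. The cells so counted have type $\theta$. Call $\theta$ \emph{hidden} if $\Gamma_\theta\neq\emptyset$ and
\[
10\,n\delta^2\le u(1+|\Gamma_\theta|/m).
\]
Use the allocation \eqref{eq:alloc} for the non-empty sets $\Gamma_\theta$. A cell whose type is not hidden has $p^\star_k/(\nu a_k)<40Jn\delta^2/\nu\le\delta^2$, so it contributes nothing to the search term. A cell with no type has $\Delta^t_k<\xi$ or $p^\star_k<\xi$. If $M_\theta$ is the number of cells of type $\theta$, it follows that
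\begin{equation}\label{eq:search}
\rs_\nu\le\frac2T\sum_{\theta\text{ hidden}}M_\theta\,\delta_\theta+d\xi+d\sqrt{2d\xi}.
\end{equation}

\emph{The prior.}
Fix a hidden type, and let $s_t\le|\Gamma_\theta|$ be the number of its cells in cluster $t$. Select $\lceil M_\theta/8\rceil$ of its cells, at most $\lceil s_t/8\rceil$ from cluster $t$, and call them \emph{needles}. A needle stays in its cluster but is moved to a symbol of $\Gamma_\theta$. A placement of these needles is \emph{valid} if needles of the same cluster occupy distinct symbols, and no symbol receives more than $g$ needles.

Given a valid placement of the other needles of the type, at least half of $\Gamma_\theta$ is available to a needle. Indeed, there are fewer than $M_\theta/8<g|\Gamma_\theta|/4$ other needles, so fewer than $|\Gamma_\theta|/4$ symbols are full. Fewer than $|\Gamma_\theta|/8$ symbols are taken in its own cluster. In particular, a valid placement can be built greedily.

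Choose a uniformly random valid placement for each hidden type, independently. Give each needle $i$ an independent fair bit $z_i$, and let $\delta_i$ be the scale of its type. Put
\[
q^t_k=\frac{p^\star_k}4+\frac18\sum_{i\text{ placed at }(t,k)}z_i\delta_i .
\]
Then $\|q^t\|_1\le1/2$. A symbol and a scale determine at most one type, so needles in the same cell have distinct dyadic scales. Hence a non-zero deviation from $q^\star=p^\star/4$ lies in $[\delta_i/8,\delta_i/4)$, where $i$ is the largest needle in the cell with $z_i=1$. Mapping the cell to the original cell of this needle verifies (N3). At each $k\in\Gamma_\theta$ there are at most $g$ needles of type $\theta$ and at least $g$ original cells of that type, which verifies (N2). So $Q\in\cN(P,p^\star)$.

\emph{The Bayes risk.}
Fix a needle $i$ of type $\theta$, and condition on the positions and bits of all other needles. Its position is uniform on a set of at least $|\Gamma_\theta|/2$ symbols. The instance with $z_i=0$ does not depend on this position. By Lemma~\ref{lem:info}, the expected divergence between the laws for $z_i=0$ and $z_i=1$ is at most
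\[
\frac{10n(\delta_i/8)^2}{(u/4)(1+|\Gamma_\theta|/(2m))}\le\frac18 .
\]
Their expected total variation distance is thus at most $1/4$.

Given all positions, call needle $i$ \emph{quiet} if this distance, averaged over the other bits, is at most $1/2$. By Markov's inequality, each needle is quiet with probability at least $1/2$. Given the positions, Lemma~\ref{lem:two} shows that the expected loss in a cell is at least $\delta_i/32$ for each quiet needle $i$ placed there. Their scales are distinct and dyadic, so this loss is at least $1/64$ of the sum of their scales. Summing over cells and averaging over positions,
\[
\cR^*\ge\frac1{128\,T}\sum_i\delta_i\ge\frac1{1024\,T}\sum_{\theta\text{ hidden}}M_\theta\,\delta_\theta .
\]
Together with \eqref{eq:search}, this completes the proof. \qed

\subsection{Proofs of Proposition \ref{prop:stable} and Corollary \ref{cor:opt}}

For the center term, use the same allocation for $q^\star$ as for $p^\star$, together with (N1). For the search term, again keep the allocation. If $0<\bar\Delta^t_k\le\sqrt{q^\star_k/(32^3\nu a_k)}$, then the cell matched by (N2) satisfies $\Delta^{\pi(t)}_k\le\sqrt{p^\star_k/(\nu a_k)}$. It is therefore counted for $P$, with size at least $\bar\Delta^t_k/32$.

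For the tuning term, extend the injection in (N3) to a permutation $\pi$ of $[d]$, and give symbol $k$ the share $a_{\pi(k)}$. Whenever $\bar\Delta^t_k>0$, we have $\bar\Delta^t_k\le32\Delta^t_{\pi(k)}$ and $q^\star_k+\bar\Delta^t_k\le32^2(p^\star_{\pi(k)}+\Delta^t_{\pi(k)})$. This proves the proposition.

For the corollary, Theorem~\ref{thm:lower} gives $\rho_{CL^3n}(P,p^\star)\le C(\alpha+1/(nT))$. Some $n'=O(nL^{12})$ satisfies $n'/\Lambda'\ge32^3CL^3n$, where $\Lambda'$ is the value of $\Lambda$ for $n'$ users. Apply Theorem~\ref{thm:upper} with $n'$ users at each $Q\in\cN(P,p^\star)$, and then the proposition. \qed

\subsection{Proof of Theorem \ref{thm:nonint}}

Let $\gamma=\min\{\mu/(4s),1/(5\sqrt{mn})\}$ and $q^\star_k=1/(4d)$. Draw distinct symbols $k_1,\dots,k_s$ uniformly at random, and independent fair bits $z^t_j$. Obtain $q^t$ from $q^\star$ by adding $\gamma z^t_j$ at $k_j$ for each $j$. This instance lies in $\cM(s,\mu)$. Moreover, $q^t\ge q^\star/2$ on all of $\{0,\dots,d\}$.

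Given the public randomness, each user applies a channel $W$ with at most $m$ outputs, which does not depend on $k_1,\dots,k_s$. As in \eqref{eq:chi}, flipping $z^t_j$ gives a divergence of at most
\[
2\gamma^2\sum_y\frac{W(y|k_j)^2+W(y|0)^2}{Wq^\star(y)}
\]
for each user of cluster $t$. The symbol $k_j$ is uniform on $[d]$. By \eqref{eq:trace}, the expectation of this bound is at most $2\gamma^2(4m+2)\le10m\gamma^2$. The expected divergence between the transcripts is thus at most $10nm\gamma^2<1/2$. Lemma~\ref{lem:two} gives a Bayes risk of at least $s\gamma/4$. \qed

\subsection{The Squared $\ell_2$ Loss}

Take $T=1$, $b=1$, $\varepsilon=\infty$ and $d\ge4$. Let $p^{(k)}$ be the constant vector $1/(4d)$, with $\gamma=1/(40\sqrt n)$ added at $k$. By Lemma~\ref{lem:info}, for any protocol with $n$ users, the transcript laws under $p^{(k)}$ and under the constant vector have average divergence at most $1/20$. For uniform $k$, the largest entry of the estimate is therefore at $k$ with probability at most $1/d+\sqrt{1/40}<1/2$. When it is elsewhere, the squared error is at least $\gamma^2/2$. So the squared $\ell_2$ risk on $\cS_d$ is $\Omega(1/n)$ at some $p^{(k)}$.

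Now let $d=n^2$. A protocol designed for $\cN(p^{(k)},p^{(k)})$ can ask each user whether the datapoint equals $k$, and estimate all other entries by zero. With only $\lceil n^{3/4}\rceil$ users, its squared $\ell_2$ risk on this neighborhood is $O(\gamma n^{-3/4}+1/d)=O(n^{-5/4})$. Hence no protocol competes with all these neighborhoods in squared $\ell_2$ loss, even up to polylogarithmic factors and an additive term $O(1/n^2)$.

\end{document}
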